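# The Minimax Regret of the Entropic Fenchel Game: The Price of an Adaptive Opponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Borkowski and Nüsken derive accelerated convergence of underdamped Langevin dynamics from a regret bound in an online game with an entropic penalty on the averaged action. Their bound requires the opponent to react only to the current average. We determine what this restriction is worth in the $N$-round, equally weighted game on $\mathbb R^d$. Let loss vectors have norm at most $G$, let competitors have second moment at most $R^2$, and set $\Lambda=GR/d$. Under the restriction, for $d\ge2$ and $\Lambda\ge6$, the minimax regret satisfies
$$(1-3\Lambda^{-2/3})\,GR\sqrt N\le \mathcal V_N^{\rm avg}\le GR\sqrt N .$$
Against adaptive opponents, for $\Lambda\ge e^{20}$ and $N\ge\Lambda^2$, it is
$$\mathcal V_N^{\rm ad}=Nd\,\big(\ln\Lambda+O(\ln\ln\Lambda)\big),$$
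so that every strategy suffers linear regret. The first upper bound is achieved by an explicit discrete Langevin strategy, whose analysis needs no smoothness. The second lower bound comes from an opponent who removes entropy by dithered quantisation, without the player being able to detect it.

## 1 Introduction

The entropic Fenchel game is played in rounds $k=1,\dots,N$. The X-player chooses $X_k\in\mathbb R^d$, using $Y_1,\dots,Y_{k-1}$ and private randomness. Her opponent, the Y-player, then chooses $Y_k\in\mathbb R^d$. With $\bar X_k=\frac1k\sum_{i=1}^kX_i$, her regret with respect to a probability measure $\nu$ is
$$\operatorname{Reg}_N(\nu)=\sum_{k=1}^N\Big(\mathbb E\langle X_k,Y_k\rangle-\sup_{X\sim\nu}\mathbb E\langle X,Y_k\rangle\Big)+N\big(\operatorname{Ent}(\bar X_N)-\operatorname{Ent}(\nu)\big).\tag{1}$$
Here $\operatorname{Ent}(\rho)=\int\rho\ln\rho$, and the supremum runs over couplings.

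Borkowski and Nüsken [3, Definition 3.1] introduced this game in continuous time. Their weights amount to a change of clock, so we use equal weights. In the clock $A$ of integrated weight, they prove that
$$\mathrm dX_A=-Y_A\,\mathrm dA+\sqrt3\,\mathrm dW_A\tag{2}$$
has bounded regret, under regularity assumptions and provided that $Y_A$ is a function of $\bar X_A$ [3, Proposition 3.7]. The choice $Y_A=\nabla V(\bar X_A)$, $A=t^2/4$, gives underdamped Langevin dynamics with friction $3/t$, and the regret bound gives its $t^{-2}$ rate in KL divergence.

The restriction on $Y$ has no counterpart in the Fenchel game for optimisation, but (2) needs it. If $Y_A=X_A$, then $X$ is an Ornstein–Uhlenbeck process and $\bar X_A$ has variance $O(1/A)$, so the regret is at least $\frac d2A\ln A-O(A)$. We ask whether a different strategy can remove the restriction, and whether a different strategy can do better under it. We work in discrete time, where regret cannot be reduced simply by running the dynamics faster.

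An opponent is called *average-driven* if $Y_k$ depends only on $k$, on $\bar X_k$ and on fresh randomness. He is called *adaptive* if $Y_k$ may depend on the whole history. For $G,R>0$, define
$$\mathcal V_N^{\rm avg}=\inf_{\text{strategies}}\ \sup_{\substack{\text{average-driven opponents}\\ \|Y_k\|\le G}}\ \ \sup_{\nu:\ \int\|x\|^2\mathrm d\nu\le R^2}\operatorname{Reg}_N(\nu),\qquad \Lambda=\frac{GR}{d},$$
and define $\mathcal V_N^{\rm ad}$ in the same way with adaptive opponents. Section 2 gives the precise conventions.

**Theorem 1.1 (Average-driven opponents).** *For all $d,N\ge1$ and $G,R>0$, we have $\mathcal V_N^{\rm avg}\le GR\sqrt N$. If $d\ge2$ and $\Lambda\ge6$, then also*
$$\mathcal V_N^{\rm avg}\ge(1-3\Lambda^{-2/3})\,GR\sqrt N .$$

Without the restriction, no strategy has sublinear regret once $\Lambda$ is large:

**Theorem 1.2 (Adaptive opponents).** *For all $d,N\ge1$ and $G,R>0$, we have $\mathcal V_N^{\rm ad}\le GR\sqrt N+Nd(\ln\Lambda+1)$. If $N\ge\Lambda\ge e^{20}$, then also*
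$$\mathcal V_N^{\rm ad}\ge Nd\,(\ln\Lambda-4\ln\ln\Lambda-9).$$

For $N\ge\Lambda^2$ we have $GR\sqrt N\le Nd$. In this range, Theorem 1.2 gives $\mathcal V_N^{\rm ad}\sim Nd\ln\Lambda$ as $\Lambda\to\infty$, uniformly in $d$ and $N$. The strategy behind its upper bound is plain gradient descent with noise added in the last round only. To leading order, nothing more elaborate helps. We have not optimised the numerical constants in the lower bounds.

**Outline.** Section 1.1 describes the strategy behind Theorem 1.1, Section 1.2 explains the proofs, and Section 1.3 discusses related work. Section 2 contains preliminaries. Sections 3 and 4 treat average-driven and adaptive opponents, respectively. The Appendix proves a transport inequality.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_1$, $\|\cdot\|_\infty$ for the $\ell_1$ and $\ell_\infty$ norms. Signs and integer parts of vectors are taken coordinatewise. The differential entropy is $h=-\operatorname{Ent}$, mutual information is $I$, and $h_v=\frac d2\ln(2\pi ev)$ is the entropy of $\mathcal N(0,vI_d)$. We abbreviate
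$$M(\nu,Y)=\sup_{X\sim\nu}\mathbb E\langle X,Y\rangle,\qquad S_k=k\bar X_k,\qquad S_0=0 .$$

### 1.1 Connection to online convex optimisation on $\mathbb R^d$

Online gradient descent, $x_{k+1}=x_k-\eta y_k$, satisfies
$$\sum_{k=1}^N\langle x_k-u,y_k\rangle\le\frac{\|x_1-u\|^2}{2\eta}+\frac\eta2\sum_{k=1}^N\|y_k\|^2\tag{3}$$
for every $u$ and every sequence $(y_k)$ [23]. We extend (3) to the entropic game with the same constants. Let $X_0\sim\rho_0$ and $Y_0=0$, and let $\xi_0,\xi_1,\dots$ be standard Gaussian vectors, independent of each other and of $X_0$. The *discrete Langevin strategy* is
$$X_{k+1}=X_k-\eta Y_k+\sqrt{\eta v_k}\,\xi_k,\qquad v_0=2,\qquad v_k=3-\frac1{4k^2-1}\quad(k\ge1).\tag{4}$$

**Theorem 1.3 (Regret of the discrete Langevin strategy).** *Let $\eta>0$, let $\rho_0$ and $\nu$ have finite second moments, and let $\nu$ have finite entropy. Against any adaptive opponent with square-integrable moves, (4) satisfies, for every $N\ge1$,*
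$$\operatorname{Reg}_N(\nu)\le\frac{\mathcal W_2^2(\rho_0,\nu)}{2\eta}+\frac\eta2\sum_{k=1}^N\mathbb E\|Y_k\|^2+\sum_{k=2}^N(k-1)\,I(X_k;Y_k\mid\bar X_k).\tag{5}$$

The last sum vanishes for average-driven opponents. In particular, we obtain a guarantee for the law of $\bar X_N$ when $Y_k$ is a stochastic subgradient.

**Corollary 1.4.** *Let $V:\mathbb R^d\to\mathbb R$ be convex with $e^{-V}$ integrable, let $\pi\propto e^{-V}$, and let $\rho_0$ have finite second moment. In (4), let $Y_k$ be an unbiased estimate of a subgradient of $V$ at $\bar X_k$, drawn with fresh randomness, with $\mathbb E\|Y_k\|^2\le G^2$. Then*
$$\operatorname{KL}(\operatorname{Law}(\bar X_N)\,\|\,\pi)\le\frac{\mathcal W_2^2(\rho_0,\pi)}{2\eta N}+\frac{\eta G^2}2 .$$

With $\eta N=t^2/4$, the first term is $2\mathcal W_2^2/t^2$, as in [3, Corollary 1.5]. The second is the cost of discretisation. Because of it, the corollary does not give an accelerated bound on the number of gradient evaluations.

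### 1.2 Heuristics for the two games

**Why the Langevin strategy has small regret.** Following [3], we couple the competitor optimally to $\bar X_k$. The noise increases half the mean squared distance between $X_k$ and the competitor by about $\frac32\eta d$ per round. Re-optimising the coupling after each round recovers $\eta d$, up to entropy terms, and the rest is absorbed by the growth of the conditional variance of $X_k$. The variances in (4) make this balance exact and make the entropy terms telescope.

**Why no strategy resists an adaptive opponent.** Suppose that the opponent charges the distance from $X_k$ to a target $c$ during a block of rounds. A player with small regret has to follow $c$ closely. If $c$ is chosen from the past so that following it carries $S_k$ onto a lattice, then the law of $S_k$ concentrates and loses entropy.

The player would like to resist such targets and follow only those that are independent of her past. She cannot tell the two kinds apart: if the lattice has a uniformly random offset, then $c$ is exactly independent of her past. Regret, however, is evaluated against each fixed offset. Repeating this step on shorter and shorter blocks concentrates $\bar X_N$ on the smallest scale that the bound $G$ permits.

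**Proof roadmap.** Theorem 1.3 combines a transport inequality (Lemma 2.1) with the entropy power inequality. The lower bound in Theorem 1.2 has three steps: the player gains little by resisting fixed targets (Lemma 4.2), dithered targets look like fixed ones (Lemma 4.3), and they remove entropy (Lemma 4.4).

### 1.3 Related work

**Fenchel games and minimax regret.** The Fenchel game for optimisation is developed in [21]. The authors of [3] note that its entropic version appears not to have been studied before. We know of no earlier discrete-time regret bound or minimax lower bound for it. Without entropy, the value $GR\sqrt N$ on Euclidean balls is due to [1], whose orthogonal opponent we use in Proposition 3.2. Evaluating subgradients at the running average, as in Corollary 1.4, goes back to [17, 7].

**Entropy methods for kinetic dynamics.** Lu [14] introduced the Wasserstein corrector that yields accelerated entropy decay. Related arguments cover mean-field dynamics [16] and randomised Hamiltonian Monte Carlo [15, 4]. Our energy function is a discrete version of the one in [3]. We replace its differentiation in time, and the entropy-transport Cramér–Rao inequality [3, Lemma 3.11], by Lemma 2.1. That lemma is not new: it follows from the dynamic formulation of entropic optimal transport [5, 10, 6].

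**Online learning on spaces of measures.** Durmus, Majewski and Miasojedow [8] analyse Langevin Monte Carlo as a descent method and obtain bounds like Corollary 1.4 for a mixture of the laws of the iterates. Online learning in Wasserstein space is studied in [12]. Remark 4.5 shows that the argument of [8] tolerates adaptive opponents, so the obstruction in Theorem 1.2 comes from charging the entropy of the *average*.

**Feedback and dithering.** The last term of (5) reflects the principle that feedback can lower entropy by at most the information it uses [19]. The independence of a dithered quantisation error from its input is classical [18, 22].

## 2 Assumptions and preliminaries

**Assumption 1 (Rules of the game).** A strategy is a sequence of measurable maps $X_k=x_k(Y_1,\dots,Y_{k-1},\omega)$. An adaptive opponent is a sequence of measurable maps $Y_k=y_k(X_1,\dots,X_k,\omega')$. The seeds $\omega$ and $\omega'$ are independent. The opponent is average-driven if $Y_k=y_k(\bar X_k,\omega_k')$ with independent $\omega_1',\omega_2',\dots$.

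Strategies satisfy $\mathbb E\|X_k\|<\infty$ against every opponent bounded by $G$. Competitors $\nu$ have finite entropy and finite second moment. A law without a density has $\operatorname{Ent}=+\infty$.

Under these conventions, (1) is well defined in $(-\infty,+\infty]$. It is unchanged if $X_k$ and $\nu$ are dilated by a factor $\lambda>0$ and $Y_k$ is divided by $\lambda$.

**Basic entropy properties.**

- **(E1)** Gibbs' inequality: $h(X)\le-\mathbb E\ln f(X)+\ln\int f$ for positive integrable $f$. In particular, $\frac12\mathbb E\|X\|^2\ge v\big(\frac d2+h(X)-h_v\big)$ for every $v>0$.
- **(E2)** The entropy power inequality in Lieb's form [13]: if $X$ has finite second moment, $\xi$ is an independent standard Gaussian vector, and $0<C<B$, then
$$B\big(h(X+\sqrt{B-C}\,\xi)-h_B\big)\ge C\big(h(X)-h_C\big).$$

Both inequalities are linear in the entropies, so they also hold conditionally.

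The next lemma says that a coupling with little mutual information is far from optimal.

**Lemma 2.1 (Entropic transport gap).** *Let $U$ and $S$ be jointly distributed random vectors in $\mathbb R^d$, each with finite second moment and finite entropy. For every $\varepsilon>0$,*
$$M(\operatorname{Law}(U),S)-\mathbb E\langle U,S\rangle\ge\frac\varepsilon2\Big(h(U)+h(S)-2I(U;S)-d\ln(2\pi\varepsilon)\Big).$$

*Proof.* See the Appendix. ∎

## 3 Fenchel games with average-driven opponents

### 3.1 Regret of the X-player

Under (4), $\bar X_k$ has a density for $k\ge1$. Let $r_k$ be the optimal transport map from its law to $\nu$, and set
$$X_k^\star=r_k(\bar X_k),\qquad \ell_k=\mathbb E\langle X_k-X_k^\star,Y_k\rangle,\qquad \delta_k=h(\bar X_k)-h(\nu).$$
Since $X_k^\star\sim\nu$, we have $\operatorname{Reg}_N(\nu)\le\sum_{k=1}^N\ell_k-N\delta_N$. Theorem 1.3 therefore follows from the next proposition.

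**Proposition 3.1 (Regret bound for the X-player).** *Under the assumptions of Theorem 1.3, $\sum_{k=1}^N\ell_k-N\delta_N$ is at most the right-hand side of (5).*

*Proof.* By dilation, assume $\eta=1$. Write $I_k=I(X_k;Y_k\mid S_k)$, which we may assume finite. Let $X_0^\star\sim\nu$ be optimally coupled to $X_0$, with the pair independent of all other randomness, and set $\ell_0=0$. Define
$$B_k=\frac{2(k+1)^2}{2k+1},\qquad C_{k+1}=\frac{2k^2}{2k+1}\quad(k\ge0),\qquad C_0=0 .$$
Direct calculation gives, for $k\ge0$,
$$B_k-C_k=v_k,\qquad B_k-C_{k+1}=2,\qquad k^2B_k=(k+1)^2C_{k+1}.\tag{6}$$
We use the centred conditional entropies
$$a_k=h(X_k\mid S_k)-h_{C_k}\quad(k\ge2),\qquad b_k=h(X_{k+1}\mid S_k)-h_{B_k}\quad(k\ge1),$$
and set $a_0=a_1=b_0=\delta_0=I_0=I_1=0$. All these quantities are finite. Indeed, $h(S_k)\ge h_{v_{k-1}}$ and $h(S_{k+1}\mid S_k)\ge h_{v_k}$ because of the fresh noise, and finite second moments give upper bounds.

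*Step 1: entropy relations.* For $k\ge1$, the chain rule for $(S_k,S_{k+1})$ reads
$$h(S_k)+h(X_{k+1}\mid S_k)=h(S_{k+1})+h(X_{k+1}\mid S_{k+1}).$$
Since $h(S_k)=h(\nu)+\delta_k+d\ln k$, the last identity in (6) turns this into
$$\delta_k+b_k=\delta_{k+1}+a_{k+1},\qquad k\ge1.\tag{7}$$
Next,
$$B_kb_k\ge C_k(a_k-I_k),\qquad k\ge0.\tag{8}$$
This is trivial for $k=0$. For $k=1$ it says $h(X_2\mid S_1)\ge h_{v_1}$. For $k\ge2$, we have
$$h(X_{k+1}\mid S_k)\ge h(X_k+\sqrt{v_k}\,\xi_k\mid S_k,Y_k).$$
Now apply (E2) conditionally on $(S_k,Y_k)$, and use $h(X_k\mid S_k,Y_k)=h(X_k\mid S_k)-I_k$.

*Step 2: the gain from re-optimising the coupling.* Let $\Gamma_k=\mathbb E\langle X_{k+1}^\star-X_k^\star,X_{k+1}\rangle$. Since $X_{k+1}=S_{k+1}-S_k$ and the maps $r_k$ are optimal,
$$\Gamma_k=\big[M(\nu,S_{k+1})-\mathbb E\langle X_k^\star,S_{k+1}\rangle\big]+\big[M(\nu,S_k)-\mathbb E\langle X_{k+1}^\star,S_k\rangle\big].$$
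Let $k\ge1$. By data processing, both $I(X_k^\star;S_{k+1})$ and $I(X_{k+1}^\star;S_k)$ are at most
$$I(S_k;S_{k+1})=h(S_{k+1})-h(X_{k+1}\mid S_k)=h(S_k)-h(X_{k+1}\mid S_{k+1}).$$
Apply Lemma 2.1 to the first bracket with $\varepsilon=B_k/(k+1)$, and to the second with $\varepsilon=C_{k+1}/k$. The logarithmic constants cancel, leaving
$$\Gamma_k\ge\frac{k+1}{2k+1}\big(d+2b_k-\delta_{k+1}\big)+\frac k{2k+1}\big(d+2a_{k+1}-\delta_k\big).$$
Add $\frac{2k(k+1)}{2k+1}(\delta_k+b_k-\delta_{k+1}-a_{k+1})$, which is zero by (7). This gives
$$\Gamma_k\ge d+B_kb_k-C_{k+1}a_{k+1}-(k+1)\delta_{k+1}+k\delta_k.\tag{9}$$
For $k=0$, the second bracket vanishes and $I(X_0^\star;S_1)\le h(S_1)-h_2$. Lemma 2.1 with $\varepsilon=2$ gives $\Gamma_0\ge d-\delta_1$, which is again (9).

*Step 3: the energy function.* Set
$$\Psi_k=\tfrac12\mathbb E\|X_k-X_k^\star\|^2-C_k\big(\tfrac d2+a_k\big).$$
Thus $\Psi_0=\frac12\mathcal W_2^2(\rho_0,\nu)$. For $k\ge2$, $\Psi_k$ is $C_k$ times the mean KL divergence of $\operatorname{Law}(X_k\mid\bar X_k)$ from $\mathcal N(X_k^\star,C_kI_d)$.

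The vector $\xi_k$ is independent of $(X_k,Y_k,X_k^\star)$, and $X_k^\star$ and $X_{k+1}^\star$ have the same law. Hence
$$\tfrac12\mathbb E\|X_{k+1}-X_{k+1}^\star\|^2=\tfrac12\mathbb E\|X_k-X_k^\star\|^2-\ell_k+\tfrac12\mathbb E\|Y_k\|^2+\tfrac d2v_k-\Gamma_k .$$
By (6), $v_k+C_k-C_{k+1}=2$. Using (9) and then (8), we obtain
$$\begin{aligned}\Psi_{k+1}-\Psi_k+\ell_k-\tfrac12\mathbb E\|Y_k\|^2&=d-\Gamma_k-C_{k+1}a_{k+1}+C_ka_k\\&\le C_kI_k+(k+1)\delta_{k+1}-k\delta_k .\end{aligned}\tag{10}$$

For the last round, (E1) conditionally on $(S_N,Y_N)$ gives
$$\tfrac12\mathbb E\|X_N-Y_N-X_N^\star\|^2\ge C_N\big(\tfrac d2+a_N-I_N\big),$$
which also holds trivially for $N=1$. Expanding the square yields
$$\ell_N\le\Psi_N+\tfrac12\mathbb E\|Y_N\|^2+C_NI_N .$$
Add this to the sum of (10) over $0\le k<N$. Since $C_k\le k-1$ for $k\ge1$, the claim follows. ∎

### 3.2 A strategy for the Y-player

The opponent of [1] alone is not enough here, since the X-player could answer it with unlimited noise. We add a confining term of mean zero, which makes her pay for the entropy she gains.

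**Proposition 3.2.** *Let $d\ge2$ and $G=G_1+G_2$ with $G_1,G_2>0$. Assume that $R^2\ge d(d+1)/G_1^2$, and set $\varrho=(R^2-d(d+1)/G_1^2)^{1/2}$. Then $\mathcal V_N^{\rm avg}\ge G_2\varrho\sqrt N$.*

*Proof.* Fix a strategy. We construct deterministic maps $y_k$ inductively. Once $y_1,\dots,y_{k-1}$ are chosen, the joint law of $X_1,\dots,X_k$ is determined.

Let $m_k$ minimise $m\mapsto\mathbb E\|\bar X_k-m\|$, with minimum $\phi_k$. Put $u_k(q)=(q-m_k)/\|q-m_k\|$ for $q\ne m_k$. The optimality condition for $m_k$ lets us choose $u_k(m_k)$ in the unit ball so that $U_k=u_k(\bar X_k)$ has mean zero. Choose a unit vector $e_k$ orthogonal to $\sum_{i<k}e_i$, with its sign such that $\langle\mathbb EX_k,e_k\rangle\ge0$. The opponent plays
$$Y_k=G_1U_k+G_2e_k .$$

Since $\mathbb EU_k=0$, we have $\mathbb E\langle\bar X_k,U_k\rangle=\phi_k$ and, for $k\ge2$, $\mathbb E\langle\bar X_{k-1},U_k\rangle\le\phi_{k-1}$. Writing $X_k=S_k-S_{k-1}$ and summing gives
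$$\sum_{k=1}^N\mathbb E\langle X_k,Y_k\rangle\ge NG_1\phi_N .$$

Let $\zeta$ have density $Z^{-1}e^{-G_1\|x\|}$, so that $\mathbb E\|\zeta\|=d/G_1$ and $\mathbb E\|\zeta\|^2=d(d+1)/G_1^2$. Let $\nu$ be the law of $u+\zeta$, where $u=-\varrho N^{-1/2}\sum_ke_k$. As $\|\sum_ke_k\|=\sqrt N$, the second moment of $\nu$ is $R^2$. Moreover,
$$M(\nu,Y_k)\le G_2\langle u,e_k\rangle+d,\qquad h(\nu)=d+\ln Z,\qquad h(\bar X_N)\le G_1\phi_N+\ln Z,$$
the last by (E1). Substituting in (1) gives $\operatorname{Reg}_N(\nu)\ge-G_2\sum_k\langle u,e_k\rangle=G_2\varrho\sqrt N$. ∎

### 3.3 Overall result

*Proof of Theorem 1.1.* For the upper bound, apply Theorem 1.3 with $X_0=0$ and $\eta=R/(G\sqrt N)$.

For the lower bound, put $\beta=\Lambda^{-2/3}<\frac13$ and $G_1=\beta G$. Since $d(d+1)\le\frac32d^2$, we have $\varrho^2\ge(1-\frac32\beta)R^2$. Hence $G_2\varrho\ge(1-\beta)(1-\frac32\beta)GR\ge(1-3\beta)GR$. ∎

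*Proof of Corollary 1.4.* The log-concave measure $\pi$ has finite entropy and finite moments. Let $g_k=\mathbb E[Y_k\mid\bar X_k]\in\partial V(\bar X_k)$. Using convexity twice, together with $(k-1)(\bar X_k-\bar X_{k-1})=X_k-\bar X_k$,
$$kV(\bar X_k)-(k-1)V(\bar X_{k-1})\le V(\bar X_k)+\langle g_k,X_k-\bar X_k\rangle\le V(X_k^\star)+\langle g_k,X_k-X_k^\star\rangle .$$
With $\nu=\pi$, the right-hand side has expectation $\int V\,\mathrm d\pi+\ell_k$. Summing and adding the entropies gives
$$N\operatorname{KL}(\operatorname{Law}(\bar X_N)\,\|\,\pi)\le\sum_{k=1}^N\ell_k-N\delta_N .$$
Now apply Proposition 3.1, in which all $I_k$ vanish. ∎

## 4 Fenchel games with adaptive opponents

### 4.1 Regret of the X-player

**Proposition 4.1.** *We have $\mathcal V_N^{\rm ad}\le GR\sqrt N+Nd(\ln\Lambda+1)$.*

*Proof.* Play gradient descent from $0$ with $\eta=R/(G\sqrt N)$. In the last round, add $N\xi$, where $\xi\sim\mathcal N(0,dG^{-2}I_d)$ is fresh.

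If $u$ is the mean of $\nu$, then $\|u\|\le R$ and $M(\nu,Y_k)\ge\mathbb E\langle u,Y_k\rangle$. By (3), the sum in (1) is at most $GR\sqrt N+NG\,\mathbb E\|\xi\|\le GR\sqrt N+Nd$. Finally,
$$h(\nu)-h(\bar X_N)\le h_{R^2/d}-h_{d/G^2}=d\ln\Lambda.\qquad∎$$

### 4.2 Opponents with fixed targets

For the rest of the proof, let $N\ge\Lambda\ge e^{20}$. By dilation, assume $R=\sqrt d$ and $G=\Lambda\sqrt d$. Then moves with $\|Y_k\|_\infty\le\Lambda$ and competitors supported in $[-1,1]^d$ are admissible. Set
$$L=\ln\Lambda,\qquad\kappa=\frac1{16L^2},\qquad\varepsilon=\frac\kappa{8L},\qquad s=\frac\varepsilon L=\frac1{128L^4}.$$
Fix a strategy. We may assume that
$$\operatorname{Reg}_N(\nu)\le NdL\quad\text{for all admissible opponents and competitors},\tag{11}$$
since otherwise the desired lower bound already holds for it.

**Blocks.** Let $m=\lceil N/(\varepsilon\Lambda)\rceil$, so that $m\le2N/(\varepsilon\Lambda)\le N/4$. Let $J\ge2$ be the largest integer with $2^Jm\le N$. Divide the rounds into consecutive blocks $K_1,\dots,K_J$. For $j\ge2$, block $K_j$ has length $n_j=2^{J-j}m$, and $K_1$ contains the remaining $n_1\ge N/2$ rounds. Since $n_2>N/8$, we have
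$$J\le2L,\qquad n_{j-1}\le8n_j,\qquad 1\le g_j:=\frac N{\varepsilon n_j}\le\Lambda.\tag{12}$$

**Tracking.** The opponent *tracks* a target $c_j\in[-\frac\kappa2,\frac\kappa2]^d$ in block $j$ if he plays
$$Y_k=g_j\operatorname{sign}(X_k-c_j),\qquad k\in K_j .$$
Let $\nu_u$ be uniform on $u+[-\frac s2,\frac s2]^d$, where $\|u\|_\infty\le\frac12$. Then $h(\nu_u)=d\ln s$, and $M(\nu_u,Y_k)\le\mathbb E\langle u,Y_k\rangle+\frac s2g_jd$ for $k\in K_j$. Therefore, whether or not the target is random,
$$\sum_{k\in K_j}\big(\mathbb E\langle X_k,Y_k\rangle-M(\nu_u,Y_k)\big)\ge\sum_{k\in K_j}\mathbb E\big[g_j\|X_k-c_j\|_1+\langle c_j-u,Y_k\rangle\big]-\frac{Nd}{2L}.\tag{13}$$

The terms $\langle c_j,Y_k\rangle$ can be negative, and they represent what the player gains by resisting the targets. For deterministic targets this gain is small.

**Lemma 4.2 (Resistance is unprofitable).** *Assume (11). If the opponent tracks deterministic targets $c_1,\dots,c_J$, then*
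$$\sum_{j=1}^J\sum_{k\in K_j}\mathbb E\langle c_j,Y_k\rangle\ge-Nd .$$

*Proof.* Put $z_j=N^{-1}\sum_{k\in K_j}\mathbb EY_k$, $Z_j=\sum_{i\le j}z_i$ and $Z^*=\max_j\|Z_j\|_1$. Since $\|z_i\|_1\le2Z^*$,
$$\sum_{i=1}^J|\langle c_i,z_i\rangle|\le\kappa JZ^*\le\frac{Z^*}{8L}.\tag{14}$$
It suffices to prove $Z^*\le8dL$.

Choose $j$ with $\|Z_j\|_1=Z^*$, and take $u=-\frac12\operatorname{sign}Z_j$. Consider a second opponent, who tracks the same targets through block $j$ and afterwards plays, in each coordinate $l$,
$$Y_k^{(l)}=\operatorname{sign}(X_k^{(l)})\,\mathbf 1\{|X_k^{(l)}|>1\}.$$
The play through block $j$ is unchanged, and so are $z_1,\dots,z_j$.

In the later rounds, $M(\nu_u,Y_k)\le\mathbb E\|Y_k\|_1$, which gives
$$\mathbb E\langle X_k,Y_k\rangle-M(\nu_u,Y_k)\ge\mathbb E\|X_k\|_1-d .$$
In the earlier rounds, $g_i\|X_k-c_i\|_1\ge\|X_k\|_1-d$. By (13), (14) and the triangle inequality, the sum in (1) against the second opponent is at least
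$$N\Big(\mathbb E\|\bar X_N\|_1-2d+\frac{Z^*}2-\frac{Z^*}{8L}\Big).$$
By (E1), $h(\bar X_N)\le\mathbb E\|\bar X_N\|_1+d\ln2$. Thus (11) implies
$$\frac{Z^*}4\le d\big(L+2+\ln(256L^4)\big)\le2dL,$$
where the last step uses $L\ge20$. ∎

### 4.3 The dithered opponent

For $\theta=(\theta_1,\dots,\theta_J)\in([0,1)^d)^J$, define the quantisers
$$q_j(x)=w_j\Big(\Big\lfloor\frac x{w_j}+\theta_j\Big\rfloor-\theta_j+\tfrac12\mathbf 1\Big),\qquad w_j=\kappa n_j,$$
where $\mathbf 1=(1,\dots,1)$. Let $T_j$ be the value of $S_k$ at the end of block $j$, with $T_0=0$. The opponent $\mathcal O_\theta$ tracks the targets
$$c_j=\frac{P_j-T_{j-1}}{n_j},\qquad\text{where }P_j=q_j(T_{j-1}).$$
He is deterministic and adaptive, and $\|c_j\|_\infty\le\kappa/2$. The player's total deviation in block $j$ is
$$\Delta_j=\sum_{k\in K_j}(X_k-c_j)=T_j-P_j .$$
For $j\ge2$, we record the effect of the preceding deviation on the quantiser through
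$$D_j=\frac{q_j(P_{j-1}+\Delta_{j-1})-q_j(P_{j-1})}{w_j}\in\mathbb Z^d .$$
We write $\mathbb E_\theta$ for expectation against $\mathcal O_\theta$, and $\overline{\mathbb E}$ for its average over uniformly distributed $\theta$.

**Lemma 4.3 (The feedback is undetectable).** *Assume (11). Then*
$$\overline{\mathbb E}\sum_{j=1}^J\sum_{k\in K_j}\langle c_j,Y_k\rangle\ge-Nd,\qquad NL\,\overline{\mathbb E}\|D_j\|_1\le g_{j-1}\overline{\mathbb E}\|\Delta_{j-1}\|_1\quad(2\le j\le J).$$

*Proof.* For every fixed $x$ and uniform $\theta_j$, the error $q_j(x)-x$ is uniform on the centred cube of side $w_j$. The variable $T_{j-1}$ is a function of $(\omega,\theta_1,\dots,\theta_{j-1})$. Hence $c_j$ is uniform on $[-\frac\kappa2,\frac\kappa2]^d$ and independent of these variables. It follows that $\omega,c_1,\dots,c_J$ are mutually independent.

The whole play is a function of $(\omega,c_1,\dots,c_J)$, and it is the same function as for deterministic targets. Conditioning on the targets and applying Lemma 4.2 proves the first claim.

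For real $x,y$ and $\vartheta$ uniform on $[0,1)$, we have $\mathbb E\,|\lfloor x+y+\vartheta\rfloor-\lfloor x+\vartheta\rfloor|=|y|$. Since $\theta_j$ is independent of $(P_{j-1},\Delta_{j-1})$, this gives
$$\overline{\mathbb E}\|D_j\|_1=\overline{\mathbb E}\|\Delta_{j-1}\|_1/w_j .$$
By (12), $NL/w_j\le8NL/(\kappa n_{j-1})=g_{j-1}$. ∎

**Lemma 4.4 (Loss of entropy).** *For every $\theta$, against $\mathcal O_\theta$,*
$$h(\bar X_N)\le L\sum_{j=2}^J\mathbb E_\theta\|D_j\|_1+\frac{g_J}N\,\mathbb E_\theta\|\Delta_J\|_1+d\Big(\ln4-L+\frac12\Big).$$

*Proof.* We have $P_1=q_1(0)$ and $P_j=q_j(P_{j-1})+w_jD_j$. For fixed $\theta$, therefore, $P_J=p(D_2,\dots,D_J)$ for a deterministic map $p$. Define
$$f(x)=\sum_{i_2,\dots,i_J\in\mathbb Z^d}\exp\Big(-L\sum_{j=2}^J\|i_j\|_1-\frac{\|x-p(i_2,\dots,i_J)\|_1}{\varepsilon m}\Big).$$
Its integral is $(2\varepsilon m)^d\coth(L/2)^{d(J-1)}$. Since $S_N=P_J+\Delta_J$, keeping a single term of the sum gives
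$$-\ln f(S_N)\le L\sum_{j=2}^J\|D_j\|_1+\frac{g_J}N\|\Delta_J\|_1 .$$
Apply (E1) to $S_N$ and subtract $d\ln N$. The claim follows from $2\varepsilon m/N\le4/\Lambda$ and $J\ln\coth(L/2)\le6Le^{-L}\le\frac12$. ∎

### 4.4 Overall result

*Proof of Theorem 1.2.* The upper bound is Proposition 4.1. For the lower bound, use the competitor $\nu_0$. Summing (13) over the blocks shows that, against $\mathcal O_\theta$,
$$\operatorname{Reg}_N(\nu_0)\ge\sum_{j=1}^Jg_j\mathbb E_\theta\|\Delta_j\|_1+\mathbb E_\theta\sum_{j=1}^J\sum_{k\in K_j}\langle c_j,Y_k\rangle-Nd+N\big(d\ln s-h(\bar X_N)\big).$$
Inserting Lemma 4.4 cancels the term containing $\Delta_J$, and yields
$$\begin{aligned}\operatorname{Reg}_N(\nu_0)\ge{}&\sum_{j=2}^J\mathbb E_\theta\big[g_{j-1}\|\Delta_{j-1}\|_1-NL\|D_j\|_1\big]+\mathbb E_\theta\sum_{j=1}^J\sum_{k\in K_j}\langle c_j,Y_k\rangle\\&+Nd\Big(L+\ln\frac s4-\frac32\Big).\end{aligned}$$
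The right-hand side is integrable in $\theta$, by Assumption 1 applied to the opponent with random seed $\theta$. By Lemma 4.3, its average is at least
$$Nd\Big(L-4\ln L-\ln512-\frac52\Big)>Nd\,(L-4\ln L-9).$$
Hence some fixed $\theta$ forces at least this regret. The strategy was arbitrary, so the theorem follows. ∎

Every opponent in this proof plays a subgradient at $X_k$ of a convex loss chosen before round $k$. The lower bound thus uses only the usual adaptive opponents of online convex optimisation.

**Remark 4.5 (The role of averaging).** Suppose that $N\operatorname{Ent}(\bar X_N)$ in (1) is replaced by $\sum_{k=1}^N\operatorname{Ent}(X_k)$. Then adaptive opponents are harmless, by the argument of [8]. Play
$$X_{k+1}=X_k-\eta Y_k+\sqrt{2\eta}\,\xi_k,\qquad X_0=Y_0=0,$$
and couple $X_k^\star\sim\nu$ optimally to $X_k$. Since $I(X_k^\star;X_{k+1})\le h(X_{k+1})-h_{2\eta}$, Lemma 2.1 with parameter $2\eta$ gives
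$$\mathcal W_2^2(\operatorname{Law}(X_{k+1}),\nu)+2\eta\big(\operatorname{Ent}(X_{k+1})-\operatorname{Ent}(\nu)\big)\le\mathbb E\|X_k-\eta Y_k-X_k^\star\|^2 .$$
Expand the square, sum over $0\le k<N$, and use that the right-hand side is nonnegative for $k=N$. For $\eta=R/(G\sqrt N)$, the modified regret is at most $GR\sqrt N$ against every adaptive opponent bounded by $G$. The linear regret in Theorem 1.2 is therefore caused by charging the entropy of the averaged action, which is the feature that links the game to underdamped Langevin dynamics.

## 5 Appendix: proof of Lemma 2.1

We use the integrated maximum principle for the heat equation [2, 11]. Let $\psi$ be bounded and Lipschitz, and let
$$\psi_t(x)=\inf_y\Big\{\psi(y)+\frac{\|x-y\|^2}{2t}\Big\},\qquad\psi_0=\psi .$$
This function is bounded and Lipschitz on $[0,1]\times\mathbb R^d$, and it satisfies $\partial_t\psi_t+\frac12\|\nabla\psi_t\|^2=0$ almost everywhere [9, Section 3.3].

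Let $p_U$ and $p_S$ be the densities of $U$ and $S$. Let $f_t$ solve $\partial_tf_t=\frac\varepsilon2\Delta f_t$ with $f_0=e^{-\psi/\varepsilon}\sqrt{p_U}\in L^2$. For almost every $t>0$, integration by parts gives
$$\frac{\mathrm d}{\mathrm dt}\int f_t^2e^{2\psi_t/\varepsilon}=-\varepsilon\int\Big\|\nabla f_t+\frac{f_t\nabla\psi_t}\varepsilon\Big\|^2e^{2\psi_t/\varepsilon}\le0 .$$
The integral on the left is locally Lipschitz on $(0,1]$, and it is continuous at $t=0$ with value $1$. By Cauchy–Schwarz, $\int\sqrt{p_S}\,e^{\psi_1/\varepsilon}f_1\le1$. Writing out the heat kernel, we obtain
$$\iint e^{F(u,x)}p_U(u)p_S(x)\,\mathrm du\,\mathrm dx\le(2\pi\varepsilon)^{d/2},$$
where, on the set on which both densities are positive,
$$F(u,x)=\frac{\psi_1(x)-\psi(u)-\frac12\|u-x\|^2}\varepsilon-\frac12\ln p_U(u)-\frac12\ln p_S(x).$$
The variable $F(U,S)$ is integrable. The variational formula for KL divergence gives $\mathbb EF(U,S)\le I(U;S)+\frac d2\ln(2\pi\varepsilon)$, that is,
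$$\tfrac12\mathbb E\|U-S\|^2-\mathbb E[\psi_1(S)-\psi(U)]\ge\frac\varepsilon2\Big(h(U)+h(S)-2I(U;S)-d\ln(2\pi\varepsilon)\Big).$$
By Kantorovich duality [20, Chapter 5], the supremum of $\mathbb E[\psi_1(S)-\psi(U)]$ over bounded Lipschitz $\psi$ is $\frac12\mathcal W_2^2(\operatorname{Law}(U),\operatorname{Law}(S))$. Expanding the squares shows that the infimum of the left-hand side is $M(\operatorname{Law}(U),S)-\mathbb E\langle U,S\rangle$. ∎
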